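\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cl}{\operatorname{cl}}

\title{What the work function algorithm can forget\\ in an arbitrary metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Work Function Algorithm (WFA) is \(k\)-competitive for the \(k\)-server problem, but it consults the entire history at every request. Colussi obtained constant time per request by restarting it, provided the lengths of server moves are bounded above and below.

We remove all assumptions on the space. For every \(k\) and \(\varepsilon>0\) we give a deterministic algorithm that is \((k+\varepsilon)\)-competitive in every metric space. Its whole memory, counted in points and real numbers, and its worst-case time per request depend only on \(k\) and \(\varepsilon\). For fixed \(k\) our bound is \(2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\). The algorithm runs WFA on a short fictitious history whose requests carry penalties.

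Our analysis of such histories also shows that WFA has the optimal ratio \(2k+1\), in every metric space, when requests may be rejected for a penalty. The earlier bound was \(4k-1\). Finally we show that the optimal cost, unlike a nearly optimal strategy, cannot be maintained in bounded memory. With two servers and \(n\) requests, a deterministic algorithm must store \(\Omega(\log n)\) points to estimate it within a factor \(1.03\), and \(O(\log^2 n)\) points suffice.
\end{abstract}

\maketitle

\section*{Introduction}

In the \(k\)-server problem, \(k\) servers start in a configuration \(A_0\) of a metric space. Requests \(\rho=r_1,r_2,\dots\) arrive on-line, and a server has to reach each one before the next is revealed. An algorithm is \(\alpha\)-competitive if the distance it travels is at most \(\alpha\,\Opt(\rho)\) plus a constant depending on \(A_0\). No deterministic algorithm has ratio below \(k\) in a space with more than \(k\) points \cite{MMS}. Koutsoupias and Papadimitriou \cite{KP} proved that WFA has ratio \(2k-1\), and Coester, Koutsoupias and Zbysi\'nski \cite{CKZ} recently proved that it has ratio \(k\).

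The time and memory that WFA needs for a request grow with the number of earlier requests, even in the implementation of \cite{RS}. Cutting the history to a moving window destroys competitiveness \cite{RM}. Colussi \cite{Col} observed that one may restart whenever the cost paid is large compared with the diameter of the points seen. This loses only \(\varepsilon\) in the ratio. It bounds the history if all moves have length between two fixed positive constants, and the bound grows with their quotient. If the requests wander away, or use ever smaller distances, the restart may never come.

Other fast algorithms restrict the problem or give up the optimal ratio. For two servers there are deterministic constant-time algorithms with ratios \(10\) \cite{IR} and \(4\) \cite{CLfast}, and trackless algorithms cannot reach ratio \(2\) \cite{BL}. Double Coverage needs no history but is defined only on trees \cite{CLtree}. Among randomized algorithms, the memoryless Harmonic algorithm has ratio polynomial in \(k\) \cite{Hua}, and Coester and Cosson \cite{CC} obtain a polylogarithmic ratio against oblivious adversaries in time polynomial in the size of a finite metric.

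In our model a memory cell holds a real number or a point. The only points available are the initial positions and the requests. In unit time one can measure the distance between two stored points, add, subtract or compare numbers, or multiply by a fixed constant. Let \(D\) be the matching distance between configurations, and let \(a^k\) denote \(k\) servers at the point \(a\).

\begin{theorem}\label{main}
For every \(k\ge1\) and \(0<\varepsilon\le1\) there is a deterministic on-line algorithm whose cost, in every metric space, is at most
\[
(k+\varepsilon)\,\Opt(\rho)+(k+2)\,D(A_0,a^k),
\]
where \(a\) is any chosen point of \(A_0\). Its number of memory cells and its worst-case time per request are at most \((2/\varepsilon)^{c_k/\varepsilon}\), where \(c_k\) depends only on \(k\).
\end{theorem}

The bound is far from practical. We do not prove a bound polynomial in \(k\) and \(1/\varepsilon\), and we do not settle the case \(\varepsilon=0\).

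The stored history consists of \emph{soft requests}. A soft request names a point and charges a penalty that is a convex non-increasing function of the number of servers there. Such requests are also natural inputs. A special case is the \(k\)-server problem with rejection of Bittner, Imreh and Nagy-Gy\"orgy \cite{BIN}. They proved that WFA has ratio \(4k-1\) in general, and \(2k+1\) on the line and for \(k=2\). They also proved a lower bound of \(2k+1\) in every space with more than \(k\) points. We close this gap. Let \(\cl(A)\) be the sum of the pairwise distances in \(A\).

\begin{theorem}\label{soft}
In every metric space and for every sequence of soft requests, the movement and penalties of WFA total at most \((2k+1)\,\Opt+2\cl(A_0)\).
\end{theorem}

One might hope to prove Theorem~\ref{main} by storing a good approximation of the work function. This is impossible, even for its minimum.

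\begin{theorem}\label{lower}
Consider deterministic algorithms that read at most \(n\) requests once, in an arbitrary metric space, and access points only through distances. They may keep any amount of data other than points. For \(k=2\), computing a number between \(\Opt\) and \(1.03\,\Opt\) requires storing \(\Omega(\log n)\) points. For every \(k\) and \(0<\varepsilon\le1\), a number between \(\Opt\) and \((1+\varepsilon)\Opt\) can be computed with \(O(k\varepsilon^{-1}\log^2n)\) stored points.
\end{theorem}

Our algorithm therefore underestimates the work function on some configurations, possibly by a large amount. When a group of servers works at a scale too small for the current history, the group is handed to a recursive copy of the algorithm. That copy restarts from time to time, as in \cite{Col}. A long run of its phases is then replaced by a single soft request. This request charges the group what the phases charged it, and it is generous to any additional server.

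Lowering work functions in order to simplify them is known as forgiveness; see \cite{BLNR}. Our accounting is the extended cost method of \cite{CLgame}. The potential in Section~\ref{sec:edit}, a determinant in a symmetric square over a valued field, is due to \cite{CKZ}. We give a self-contained proof of a stronger inequality for it, which covers soft requests and deletions. Section~\ref{sec:summary} shows how to shorten a sequence of phases, Section~\ref{sec:alg} proves Theorem~\ref{main}, and Section~\ref{sec:lower} proves Theorem~\ref{lower}.

\section{Editing a history of soft requests.}\label{sec:edit}

A configuration is a multiset of at most \(k\) points, and \(X+Y\) is multiset union. A soft request is a pair \((x,e)\), where \(e:\{0,\dots,k\}\to\mathbb R_{\ge0}\) is convex and non-increasing. A solution with \(i\) servers at \(x\) pays \(e(i)\). The \emph{weight} of the request is \(e(0)\). A \emph{history} \(\sigma\) is a sequence of soft requests, and \(|\sigma|\) is its total weight.

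For configurations of equal size, \(T_\sigma(X,Y)\) is the least cost, movement plus penalties, of processing \(\sigma\) from \(X\) and ending in \(Y\). Thus
\[
D(X,Y)\le T_\sigma(X,Y)\le D(X,Y)+|\sigma|,
\]
and deleting a request cannot increase \(T_\sigma\). For a sequence \(\rho\) of ordinary requests \(T_\rho\) is defined likewise. An inequality between such functions is meant for all \(X,Y\) of every size from \(0\) to \(k\).

Fix an initial configuration \(A_0\) of \(m\) servers, \(1\le m\le k\). The work function of \(\sigma\) is \(w=w_\sigma=T_\sigma(A_0,\cdot)\). It is described by the following acyclic network. There is a source vertex at each point of \(A_0\). Each request \((x,e)\) contributes \(k\) vertices located at \(x\), with non-increasing \emph{rewards} \(e(l-1)-e(l)\), \(1\le l\le k\). Such a vertex receives an arc from every source and from every vertex of an earlier request. The length of an arc is the distance between its ends.

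For a set \(U\) of \(m\) vertices, let \(\pi(U)\) be the least value of length minus collected rewards over systems of vertex-disjoint paths from the sources to \(U\). Then
\begin{equation}\label{flow}
w(X)=|\sigma|+\min_U\,[\pi(U)+D(U,X)].
\end{equation}
We use two standard properties of minimum-cost flows \cite{Mur}. Both follow by decomposing the difference of two optimal flows into paths and cycles. First, the optimal cost is convex in the amount of flow. Second, \(w\) is quasiconvex as in \cite{KP}: if \(x\) occurs more often in \(X'\) than in \(X\), then some \(y\) occurring more often in \(X\) than in \(X'\) satisfies
\begin{equation}\label{exch}
w(X-y+x)+w(X'-x+y)\le w(X)+w(X').
\end{equation}

For a point \(x\) and \(0\le i\le m\) put
\[
\mu_i(x)=\min_{X\supseteq x^i}\,[w(X)-D(x^m,X)],\qquad
\lambda_i(x)=\mu_i(x)-\mu_{i-1}(x)\quad(i\ge1).
\]
By \eqref{flow} and the triangle inequality,
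\begin{equation}\label{mu}
\mu_i(x)=|\sigma|+\min_{p_1,\dots,p_m}\Big[\pi(\{p_1,\dots,p_m\})+\sum_{l\le i}d(p_l,x)-\sum_{l>i}d(p_l,x)\Big].
\end{equation}
In particular \(\mu_i(x)\) is attained by a configuration that uses only \(x\) and points of \(A_0\) and \(\sigma\). Appending requests of total weight \(W\) raises each \(\mu_i\) by an amount in \([0,W]\), so it changes each \(\lambda_i\) by at most \(W\). Also \(|\lambda_i(x)-\lambda_i(y)|\le2k\,d(x,y)\).

\begin{lemma}\label{pull}
\textup{(a)} \(0\le\lambda_1(x)\le\dots\le\lambda_m(x)\).

\textup{(b)} If \(X\) has exactly \(i<m\) servers at \(x\), then some \(y\in X\), \(y\ne x\), satisfies \(w(X-y+x)+d(x,y)\le w(X)+\lambda_{i+1}(x)\).

\textup{(c)} Let primes denote values after appending \((x,e)\). If \(X\supseteq x^i\), then \(w'(X)-w(X)\le\mu'_i(x)-\mu_i(x)\).
\end{lemma}

\begin{proof}
(a) Clearly \(\lambda_i\ge0\). Let \(X,X'\) attain \(\mu_{i-1},\mu_{i+1}\). If \(X\supseteq x^i\), then \(\lambda_i=0\). Otherwise \eqref{exch} gives \(2\mu_i\le\mu_{i-1}+\mu_{i+1}\).

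(b) Apply \eqref{exch} with \(X'\) attaining \(\mu_{i+1}\). Since \(X'-x+y\supseteq x^i\), we have \(w(X'-x+y)\ge w(X')+d(x,y)-\lambda_{i+1}\).

(c) Repeated use of (b) gives \(w'(X)\le w(X)+\mu_n-\mu_i+e(n)\) for every \(n\) with \(i\le n\le m\). A solution that ends with \(i\) servers at \(x\) may bring them there before the last request. Hence \(\mu'_i\ge\min_{n\ge i}[\mu_n+e(n)]\).
\end{proof}

We call the move in (b) a \emph{pull} to \(x\). The \emph{gathering request} \(\gamma(x,n)\) is the request at \(x\) with \(e(i)=\max(n-i,0)\lambda_n(x)\). Its weight is \(n\lambda_n(x)\). By (a) and (b), appending it gives
\begin{equation}\label{gather}
w'(X)=\min_{X'\supseteq x^n}\,[w(X')+D(X',X)].
\end{equation}
So \(\gamma(x,1)\) acts on \(w\) as an ordinary request, and \(\gamma(x,m)\) turns \(w\) into \(w(x^m)+D(x^m,\cdot)\).

\begin{lemma}\label{potential}
There is a function \(\Psi\) on histories with the following properties.

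\textup{(a)} \(\Psi(\emptyset)=-\cl(A_0)\) and \(\Psi(\sigma)\le(m+1)\min w_\sigma\).

\textup{(b)} Deleting a request of weight \(W\), from any position, lowers \(\Psi\) by at most \((m+1)W\).

\textup{(c)} Appending a request at \(x\) raises \(\Psi\) by at least \(\sum_{i=0}^m[\mu'_i(x)-\mu_i(x)]\).
\end{lemma}

\begin{proof}
Give each arc \((q,p)\) its own indeterminate \(\xi_{qp}\). Consider finite sums \(\sum c_\alpha z^\alpha\) with real exponents and coefficients in \(\mathbb Q[\xi]\), and let \(K\) be their field of fractions. The least exponent extends to a valuation \(\nu\) on \(K\). Let \(\mathcal O=\{f:\nu(f)\ge0\}\).

A \emph{lattice} is the \(\mathcal O\)-span of a finite spanning set of a \(K\)-vector space with fixed coordinates. Its volume \(\vol\) is the least valuation of a determinant of generators. By Cramer's rule, generators attaining this minimum form a basis. A larger lattice has a smaller volume. Gaussian elimination with pivots of least valuation shows that any two lattices have bases of the form \((b_i)\) and \((z^{-\alpha_i}b_i)\). Consequently
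\begin{equation}\label{modular}
\vol(M+M')+\vol(M\cap M')=\vol M+\vol M'.
\end{equation}

Assign the unit vectors of \(K^m\) to the sources. To a vertex \(p\) with reward \(s\) assign
\[
g_p=z^{-s}\sum_{q\to p}\xi_{qp}\,z^{d(q,p)}g_q .
\]
By Lindstr\"om's lemma \cite{Lin}, \(\det(g_p:p\in U)\) is the signed sum of the weights of the disjoint path systems from the sources to \(U\). Different systems have different monomials in \(\xi\), so this determinant has valuation \(\pi(U)\).

Regard vectors as linear forms in \(m\) variables, so that the product of two vectors is a quadratic form. Define
\[
\Lambda=\operatorname{span}_{\mathcal O}\{z^{-d(p,q)}g_pg_q\},\qquad
\Psi=\vol\Lambda+(m+1)|\sigma|,
\]
where \(p,q\) range over all vertices and may be equal. The products \(b_ib_l\), \(i\le l\), of a basis \(b\) have determinant \((\det b)^{m+1}\). This gives \(\Psi(\emptyset)\). Applied to a set \(U\) minimizing \(\pi\), it gives the rest of (a).

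To delete a request, set to zero the indeterminates of the arcs incident with its vertices. Each determinant of the new generators arises from an old one by dropping monomials. So \(\vol\Lambda\) does not decrease, which proves (b).

For (c), let \(E\) be spanned by the vectors \(z^{d(p,x)}g_p\), and \(H\) by the vectors \(z^{-d(p,x)}g_p\). Then \(E\subseteq H\). Choose a basis \((b_l)\) of \(E\) such that \((z^{-\alpha_l}b_l)\) is a basis of \(H\), with \(0\le\alpha_1\le\dots\le\alpha_m\). Compute the least valuation of a determinant with \(i\) columns from \(E\) and \(m-i\) from \(H\), once from the generators and once from these bases. By \eqref{mu} this gives
\[
\mu_i(x)-|\sigma|=\vol E-\sum_{l>i}\alpha_l .
\]
The lattice \(EH\) spanned by products has the basis \(z^{-\alpha_l}b_ib_l\), \(i\le l\). Hence
\begin{equation}\label{EH}
\vol(EH)=(m+1)\vol E-\sum_l l\alpha_l=\sum_{i=0}^m\mu_i(x)-(m+1)|\sigma|.
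\end{equation}

The triangle inequality gives \(EH\subseteq\Lambda\). Appending a request leaves the old vectors unchanged, so \(EH\subseteq E'H'\). Every new generator of \(\Lambda'\) involves a vertex located at \(x\), so \(\Lambda'\subseteq\Lambda+E'H'\). Now \eqref{modular} yields
\[
\vol\Lambda'\ge\vol\Lambda+\vol(E'H')-\vol(\Lambda\cap E'H')
\ge\vol\Lambda+\vol(E'H')-\vol(EH).
\]
Together with \eqref{EH} this is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{soft}]
From \(A\), WFA moves to a configuration \(A'\) minimizing \(D(A,A')+e(A')+w(A')\), where \(e(A')\) is the penalty paid in \(A'\). The minimum equals \(w'(A)\), so the step costs \(w'(A)-w(A')\). Therefore
\[
\text{cost}+w'(A')-w(A)=[w'(A)-w(A)]+[w'(A')-w(A')]\le2(\Psi'-\Psi)
\]
by Lemmas~\ref{pull}(c) and \ref{potential}(c). Summing gives total cost \(+\,\Opt\le2(k+1)\Opt+2\cl(A_0)\).
\end{proof}

From now on all servers start at one point, so \(\Psi(\emptyset)=0\). A \emph{certificate} for \(\sigma\) builds \(\sigma\) from the empty history by steps of two kinds.
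\begin{itemize}
\item Append a request at some point \(x\), and name a possibly empty list of \emph{witnesses} \(X_0,X_1,\dots\), at most \(m+1\) of them, with \(X_i\supseteq x^i\). The step gains \(\sum_i[w'(X_i)-w(X_i)]\).
\item Delete a request of weight \(W\). The step gains \(-(k+1)W\).
\end{itemize}
The \emph{load} of a certificate is the total weight appended. Its \emph{points} are those of its requests and witnesses. By Lemmas~\ref{pull}(c) and \ref{potential},
\begin{equation}\label{cert}
\text{total gain}\le(m+1)\min w_\sigma .
\end{equation}
Certificates occur only in the analysis and are never stored. The next lemma lets us use the certificate of an isolated group of servers inside a larger system.

\begin{lemma}\label{isolate}
Let \(\sigma\) end with \(\gamma(c,n)\), where \(n<m\). Let \(L,W>0\) and \(R\ge2L+2W\), and suppose \(\lambda_{n+1}(c)>R\) after \(\sigma\). Let \(\sigma'\) be a history whose points are farther than \(R\) from \(c\). Then there are a constant \(C\) and a configuration \(Y\) of points of \(A_0\) and \(\sigma\) such that
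\[
w_{\sigma\sigma'\tau}(Z+Y)=C+T_\tau(c^n,Z)
\]
whenever \(|\sigma'|+|\tau|\le W\), \(Z\) has \(n\) servers, and all points of \(\tau\) and \(Z\) are within \(L\) of \(c\).
\end{lemma}

\begin{proof}
Write \(w=w_\sigma\), and let \(c^n+Y\) attain \(\mu_n=\mu_n(c)\). Then
\[
w_{\sigma\sigma'\tau}(Z+Y)-D(c^m,Z+Y)\le\mu_n+W.
\]
By \eqref{gather}, some optimal solution for the left side is in a configuration \(X=c^n+X'\) after \(\sigma\). Define the waste of a server as the length of its subsequent path minus the increase of its distance from \(c\). The left side is the sum of \(w(X)-D(c^m,X)\ge\mu_n\), the wastes, and the subsequent penalties. Hence \(w(X)-D(c^m,X)\le\mu_n+W\), and every waste is at most \(W\). So the distance of a server from \(c\) never falls more than \(W/2\) below an earlier value.

For \(x\in X'\), moving \(x\) to \(c\) shows \(\mu_{n+1}\le\mu_n+W+2d(c,x)\). The servers of \(X'\) therefore stay farther than \(R/2-W\ge L\) from \(c\). They never visit a point of \(\tau\), and they end in \(Y\). The other \(n\) servers end in \(Z\), so they stay within \(L+W/2\) of \(c\) and never visit a point of \(\sigma'\).

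The cost is thus at least \(C+T_\tau(c^n,Z)\), with \(C=\min_{X'}[w(c^n+X')+T_{\sigma'}(X',Y)]\). Combining solutions for the two parts gives the reverse inequality.
\end{proof}

\section{Replacing many phases by few requests.}\label{sec:summary}

Fix a group of \(n\le k\) servers. A history \(\sigma\) is \emph{closed from \(a\) to \(b\)} if \(T_\sigma(a^n,\cdot)\) equals a constant plus \(D(b^n,\cdot)\). Its \emph{profile} is
\[
f(i)=\min_X\,[T_\sigma(a^i,X)-D(b^i,X)],\qquad 0\le i\le k.
\]
Up to the constant \(|\sigma|\), this is the cost of a minimum flow of value \(i\), so \(f\) is convex. We have \(f(0)=|\sigma|\) and \(f(n)=T_\sigma(a^n,b^n)\ge n\,d(a,b)\). An extra server may stay at \(a\), so \(f(i+1)\le f(i)-d(a,b)\).

A \emph{block} \(\beta\) from \(a\) to \(b\) is a concatenation of closed histories, each beginning where the previous one ends. Let \(F\) be the sum of their profiles and let \(\ell=d(a,b)\). Each constituent, closed from \(a'\) to \(b'\), satisfies \(T_\sigma(X,Y)\ge f(i)+D(b'^i,Y)-D(a'^i,X)\) for \(i\) servers. These inequalities telescope to
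\begin{equation}\label{profile}
F(i)\le T_\beta(a^i,b^i).
\end{equation}
The \emph{drift request} of the block is the request at \(b\) with
\[
e(i)=\max(F(i)-i\ell,\,0).
\]
It is a soft request of weight \(|\beta|\), determined by two points and \(k+1\) numbers.

\begin{lemma}\label{drift}
Appending the drift request turns the work function \(D(a^n,\cdot)\) into \(F(n)+D(b^n,\cdot)\), as the block does. It can be appended with gain \((n+1)F(n)\).
\end{lemma}

\begin{proof}
We have \(e(n)=F(n)-n\ell\), and \(e(i)\ge e(n)+2(n-i)\ell\) for \(i\le n\). The new value at \(X\) is \(\min_i[i\ell+e(i)+D(b^i+a^{n-i},X)]\), and \(i=n\) attains this minimum. The witness \(X_i=b^i+a^{n-i}\) gains \(F(n)+(n-2i)\ell\). Sum over \(0\le i\le n\).
\end{proof}

For other numbers of servers and other end positions, drift requests may cost more than the blocks they replace. The excess is small if the blocks follow an almost straight line.

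\begin{lemma}\label{straight}
Let \(\beta_1,\dots,\beta_N\) be blocks with end points \(b_0,\dots,b_N\) and drift requests \(q_1,\dots,q_N\). Put \(\ell_h=d(b_{h-1},b_h)\) and \(\Delta=\sum_h\ell_h-d(b_0,b_N)\). Let \(g,\kappa_h\ge0\) be such that every point \(x\) of \(\beta_h\) satisfies
\[
d(x,b_h)\le g,\qquad d(b_{h-1},x)+d(x,b_h)\le\ell_h+\kappa_h .
\]
Then \(T_{q_1\cdots q_N}\le T_{\beta_1\cdots\beta_N}+k\,(4g+2\Delta+2\sum_h\kappa_h)\).
\end{lemma}

\begin{proof}
Put \(\varphi=d(b_0,\cdot)\) and \(\Delta_h=\ell_h-\varphi(b_h)+\varphi(b_{h-1})\ge0\). Then \(\sum_h\Delta_h=\Delta\). Since \(\varphi\) is 1-Lipschitz, a point \(x\) of \(\beta_h\) satisfies
\begin{equation}\label{near}
\begin{aligned}
d(b_{h-1},x)&\le\varphi(x)-\varphi(b_{h-1})+\Delta_h+\kappa_h,\\
d(x,b_h)&\le\varphi(b_h)-\varphi(x)+\Delta_h+\kappa_h.
\end{aligned}
\end{equation}

Fix a solution for \(\beta_1\cdots\beta_N\). A server is \emph{used} at a request if it stands at the point of that request. For a server used in \(\beta_h\), consider its path from its first to its last use in \(\beta_h\). Its waste in \(\beta_h\) is the length of this path minus the increase of \(\varphi\) along it. Let \(E_h\ge0\) be the sum of these wastes and of the penalties paid in \(\beta_h\).

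Suppose \(i\) servers are used in \(\beta_h\). Extend their paths so that they start at \(b_{h-1}\) and end at \(b_h\). By \eqref{profile} and \eqref{near},
\[
F_h(i)\le E_h+i(\ell_h+\Delta_h+2\kappa_h).
\]
So with at least \(i\) servers present, the penalty of \(q_h\) is at most \(E_h+k(\Delta_h+2\kappa_h)\).

We now build a solution for \(q_1\cdots q_N\). A server that is never used goes directly to its destination. Suppose a server travels from \(s\) to \(t\), is first used at \(x\) in \(\beta_u\), and is last used at \(x'\) in \(\beta_v\). Send it along \(s,b_u,b_{u+1},\dots,b_v,t\). This path has length at most
\[
d(s,x)+\varphi(x')-\varphi(x)+d(x',t)+4g+\Delta .
\]
Its original path has length at least \(d(s,x)+\varphi(x')-\varphi(x)+d(x',t)\) plus its wastes. Every server used in \(\beta_h\) is present at \(q_h\). Adding movement and penalties proves the lemma.
\end{proof}

Let \(\theta>0\) be small in terms of \(k\), with \(1/\theta\) an integer. In the rest of this section and in the next, the constants in \(O(\cdot)\) depend only on \(k\).

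Suppose \(n\) servers start at \(a\), serve ordinary requests \(\rho\), travel a distance \(P\), and end in \(A\). A history \(\sigma\) is a \emph{record} of this execution, with \emph{credit} \(G\) and \emph{allowance} \(L\), if:
\begin{itemize}
\item[(R1)] \(P+T_\sigma(a^n,A)\le G\);
\item[(R2)] \(\sigma\) has a certificate from \(a^n\) with load at most \(G\) and gain at least \((1-O(\theta))G\), all of whose points are \(a\) or requests of \(\rho\);
\item[(R3)] \(T_\sigma\le(1+O(\theta))T_\rho+O(\theta)(G+L)\).
\end{itemize}

Now let the execution be divided into phases. Each phase except the last ends with all \(n\) servers at one point, where the next phase starts. Suppose each phase has a record with allowance \(0\), and each record except the last is closed between the end points of its phase. Let \(\Gamma\) be the sum of the credits.

The concatenation of these records is a record with credit \(\Gamma\) and allowance \(0\). Indeed, after a closed prefix the work function is a constant plus the initial work function of the next phase, so the certificates can be concatenated with unchanged gains. This record may be arbitrarily long, and we shorten it next.

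\begin{lemma}\label{summary}
Let \(L>0\) be given in advance. Suppose \(\Gamma=O(L)\), and each phase record has at most \(N\ge1\) requests. Then the execution has a record with credit \(\Gamma\) and allowance \(L\), called its \emph{summary}, with \(O(\theta^{-2/\theta}N)\) requests. The summary can be computed with \(O(\theta^{-2/\theta}N)\) cells while the phases arrive.
\end{lemma}

\begin{proof}
The last phase is kept unchanged, so consider only the others. Let \(\Gamma_p\) be the total credit of the first \(p\) phases. For \(0\le h\le2/\theta\) put \(\eta_h=\theta^hL\). Phase \(p\) is \emph{\(h\)-marked} if \((\Gamma_{p-1},\Gamma_p]\) contains a multiple of \(\eta_h\). An \emph{\(h\)-run} is a maximal sequence of consecutive phases that are not \(h\)-marked. The \emph{\(h\)-blocks} are the \(h\)-marked phases and the \(h\)-runs.

There are at most \(\Gamma/\eta_h\) marked phases and \(\Gamma/\eta_h+1\) runs, and each run has credit below \(\eta_h\). The \((h+1)\)-blocks refine the \(h\)-blocks. It suffices to store the end points, profile and credit of each block of the finest level, and the records of its marked phases.

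By (R1) and (R2), a point \(x\) of a block from \(b\) to \(b'\) satisfies
\begin{equation}\label{ellipse}
d(b,x)+d(x,b')\le\text{credit of the block}.
\end{equation}
Let \(u_h\) be the sum, over all \(h\)-blocks, of the distance between their end points. Let \(v_h\) be the total credit of the \(h\)-marked phases. Both quantities are non-decreasing in \(h\) and at most \(\Gamma\). Hence some odd \(h\) satisfies
\begin{equation}\label{pigeon}
(u_{h+1}-u_{h-1})+(v_{h+1}-v_{h-1})\le2\theta\Gamma .
\end{equation}
The summary keeps the records of the \((h-1)\)-marked phases. It replaces every other \(h\)-block by its drift request.

By Lemma~\ref{drift} the work function from \(a^n\) is unchanged, so (R1) holds. By \eqref{cert}, a closed phase with credit \(G\) and profile \(f\) has \((n+1)f(n)\ge(1-O(\theta))G\). So Lemma~\ref{drift} also gives (R2).

For (R3), apply Lemma~\ref{straight} to the \(h\)-blocks inside each \((h-1)\)-run and add the errors. The terms \(\Delta\) sum to \(u_h-u_{h-1}\). By \eqref{ellipse} we may take \(g\) to be the largest credit of an \(h\)-block in the run. The terms \(g\) then sum to at most
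\[
(\Gamma/\eta_{h-1}+1)\eta_h+v_h-v_{h-1}.
\]
For an \(h\)-marked phase take \(\kappa\) to be its credit. For an \(h\)-run, \eqref{ellipse} lets us take \(\kappa\) to be its contribution to \(u_{h+1}-u_h\) plus the largest credit of an \((h+1)\)-block inside it. The terms \(\kappa\) then sum to at most
\[
(u_{h+1}-u_h)+(\Gamma/\eta_h+1)\eta_{h+1}+v_{h+1}-v_{h-1}.
\]
By \eqref{pigeon} all three sums are \(O(\theta)(\Gamma+L)\).
\end{proof}

\section{Bounded history WFA in every metric space.}\label{sec:alg}

We define a procedure \(\mathcal B_j\) for \(j\le k\) servers that start at a common point. It works in phases. A phase begins with all its servers at a point \(a\), an empty history \(\sigma\), and credit \(G=0\). The current configuration is \(A\). The quantities \(w\) and \(\lambda_i\) always refer to \(T_\sigma(a^j,\cdot)\) for the currently stored \(\sigma\).

To \emph{gather \(n\) servers at \(x\)} means to pull servers to \(x\) until at least \(n\) are there, append \(\gamma(x,n)\), and add its weight to \(G\).

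A phase consists of rounds, with the steps below. The first round of a phase has \(L=0\). It skips Steps 1 and 2 and takes the next request to Step 3.

\begin{enumerate}
\item \emph{Form teams.} Choose \(L=\theta^{2h}G\), with \(1\le h\le2k^2+1\), so that none of the numbers \(\lambda_i(x)\) and \(d(x,y)\), for \(x,y\in A\), lies in \((\theta L,L/\theta]\).

Among the points \(x\in A\) with \(\lambda_1(x)\le\theta L\), choose a maximal set of \emph{centres} at pairwise distance greater than \(\theta L\). For a centre \(c\), let \(n_c\) be the number of indices \(i\) with \(\lambda_i(c)\le\theta L\).

While some centre \(c\) has only \(i<n_c\) servers, pull a server to \(c\) and add \(\lambda_{i+1}(c)\) to \(G\). Then gather \(n_c\) servers at each centre in turn; this needs no further movement.

\item \emph{Delegate.} Start a copy of \(\mathcal B_{n_c}\), called a \emph{team}, on \(n_c\) servers at each centre \(c\). As long as the teams together have travelled less than \(L\), pass each request within distance \(L\) of a centre to its team.

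At the first request \(r\) that is not passed, stop all teams. Append their summaries with allowance \(L\), one after another, and add their credits to \(G\).

\item \emph{Serve.} Gather one server at \(r\).

\item \emph{Forget.} Tag the requests appended in this round with the current value of \(G\). Delete all requests whose tag is below \(\theta G\).

\item \emph{Restart if possible.} If \(\lambda_j(b)\le\theta G\) for some \(b\in A\), gather all \(j\) servers at \(b\), end the phase, and begin a new one at \(b\). Otherwise begin a new round.
\end{enumerate}

A copy is stopped only while it waits for a request. It then stops its own teams, appends their summaries and adds their credits, which completes the record of its last phase. Stopping moves no server. The records of a team's phases go to the procedure of Lemma~\ref{summary}. The outermost copy discards its records.

We first check Step 1. If \(G=0\) after the first round, then \(r=a\) and the phase ends. So \(G>0\) in every later round. There are at most \(2k^2\) numbers to avoid and the candidate intervals are disjoint, so \(L\) exists. The centres are then more than \(L/\theta\) apart. Since the phase has not ended, \(\lambda_j(c)>\theta G\ge L/\theta\). Hence \(n_c<j\) and \(\lambda_{n_c+1}(c)>L/\theta\). In particular the recursion is well founded. Every phase of \(\mathcal B_1\) ends after its first round.

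A pull in Step 1 never increases the total number of servers missing at centres. If it does not decrease that number, the server came from another centre. In that case \(w(A)\) strictly decreases, by Lemma~\ref{pull}(b). So no configuration repeats. All these configurations lie on the at most \(j\) points initially occupied, so there are at most \(4^k\) pulls.

If the gathering requests appended so far in Step 1 have weight \(W\), the next one has weight at most \(k(\theta L+W)\). Their total weight is thus at most \((k+1)^k\theta L\). Altogether Step 1 adds \(O(\theta L)\) to \(G\).

\begin{lemma}\label{phase}
When a phase of \(\mathcal B_j\) ends or is stopped, \(\sigma\) is a record of it with credit \(G\) and allowance \(0\). If the phase ends in Step 5, the record is closed. Moreover \(G=O(P)\), where \(P\) is the distance travelled in the phase. The stored history always has at most \(\theta^{-O(1/\theta)}\) requests.
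\end{lemma}

\begin{proof}
We use induction on \(j\). There are at most \(k\) levels, so all constants depend only on \(k\). Closedness follows from \eqref{gather}.

\emph{Size of a round.} The servers of a team stay within \(L\) of its centre. A passed request is handed down to a single copy, which makes at most \(1+k+4^k\) moves before the next request. So the teams travel \(O(L)\) in a round. By induction their total credit is \(O(L)\), and Lemma~\ref{summary} applies. In particular Steps 1 and 2 append weight \(O(L)\).

\emph{Property (R1).} A pull raises \(P+w(A)\) by at most the corresponding \(\lambda\), and \(G\) is raised by at least as much. Appending a gathering request does not change \(w(A)\), because its servers are already in place. In Step 2, combine the solutions given by (R1) for the summaries. This shows that \(P+w(A)\) rises by at most the credits of the teams. Deletions do not raise \(w\). So (R1) holds after every step, and \(P\le G\).

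\emph{Progress.} We claim that every completed round raises \(P+G\) by at least \(L/4\). This is clear if the teams travel at least \(L/4\), or if the move in Step 3 is that long. Otherwise \(r\) was not passed because it is farther than \(L\) from every centre. The server that serves \(r\) stood after Step 1 at a point \(x\) with \(d(x,r)<L/2\), and \(x\) was occupied when the round began.

If \(\lambda_1(x)\le\theta L\) had held at the start of the round, then \(x\) would be within \(\theta L\) of a centre, and \(r\) within \(L\) of it. So at that time \(\lambda_1(x)>L/\theta\). Therefore Step 3 adds \(\lambda_1(r)\ge L/\theta-O(L)\ge L\) to \(G\). This proves the claim. An unfinished round has \(L\le G\), so
\begin{equation}\label{sumL}
\sum_{\text{rounds}}L\le9G .
\end{equation}

\emph{Property (R2).} We build a certificate by following the algorithm. The gathering requests of Steps 1 and 5 get no witnesses. In Step 3 the witness is a configuration attaining \(\mu_0(r)\), which gains at least \(\lambda_1(r)\) by \eqref{gather}. Step 4 consists of deletions.

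For the summary of the team at \(c\) we use Lemma~\ref{isolate}, with \(R=L/(2\theta)\) and \(W=O(L)\). Its history \(\sigma\) is the stored history up to \(\gamma(c,n_c)\). Its history \(\sigma'\) consists of the later gathering requests and the earlier summaries of this round. The hypotheses hold because \(\lambda_{n_c+1}(c)>L/\theta-O(\theta L)\) and the points of \(\sigma'\) are farther than \(L/\theta-L\) from \(c\).

Every intermediate history of the summary's certificate is an admissible \(\tau\), and every witness is an admissible \(Z\). So we can carry out that certificate with each witness \(Z\) replaced by \(Z+Y\), and the gains are unchanged.

The resulting certificate has load at most \(G\) and uses only permitted points. A deleted request was appended while the credit was below \(\theta G\). So the total weight ever deleted in Step 4 is at most \(\theta G\). The gain falls short of \(G\) by at most \(O(\theta)\sum L\) for Step 1, and by \(O(\theta)G\) for each of Steps 2, 4 and 5. Now use \eqref{sumL}.

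\emph{Property (R3).} Let \(\rho^\circ\) be the sequence of requests passed in one round, and let \(S\) be the concatenation of the summaries. We claim
\begin{equation}\label{round}
T_S\le(1+O(\theta))T_{\rho^\circ}+O(\theta L).
\end{equation}
Take an optimal solution for \(T_{\rho^\circ}(X,Y)\). Suppose one of its servers serves requests of two teams. Then the solution costs at least \(L/\theta-2L\), and \eqref{round} follows from \(T_S(X,Y)\le D(X,Y)+O(L)\). Otherwise partition its servers according to the team whose requests they serve. Apply (R3) of each summary to the corresponding part, and combine the resulting solutions.

The request \(\gamma(r,1)\) costs nothing to a solution that serves \(r\). The other gathering requests have total weight \(O(\theta)(\sum L+G)\), and deletions only lower \(T_\sigma\). Concatenating \eqref{round} over the rounds and using \eqref{sumL} gives (R3).

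\emph{The bound on \(G\).} By (R2), \eqref{cert} and (R3),
\[
(1-O(\theta))G\le(j+1)\,w(A)\le(j+1)\big[(1+O(\theta))P+O(\theta)G\big].
\]
For small \(\theta\) this gives \(G\le2(k+1)P\).

\emph{Length of the history.} Consider the rounds whose requests survive Step 4. All but the earliest began with credit at least \(\theta G\), so each has \(L\ge\theta^{4k^2+3}G\). By the progress claim there are \(O(\theta^{-4k^2-3})\) of them. Each contributes \(O(1)\) gathering requests and at most \(k\) summaries, and so does the current round.

Let \(N_j\) bound the length for all procedures with at most \(j\) servers. Then \(N_1=O(1)\) and \(N_j=O(\theta^{-4k^2-3-2/\theta}N_{j-1})\), which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Move all servers to \(a\) and run \(\mathcal B_k\). For the analysis, stop it after the last request and concatenate the records of all its phases. Let \(\Gamma\) be their total credit, \(P\) the distance travelled by \(\mathcal B_k\), and \(V\) the minimum of the resulting work function. Let \(\Opt_a\) be the optimal cost of \(\rho\) from \(a^k\). Properties (R1)--(R3) and \eqref{cert} give
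\[
P+V\le\Gamma,\qquad(1-O(\theta))\Gamma\le(k+1)V,\qquad
V\le(1+O(\theta))\Opt_a+O(\theta)\Gamma .
\]
Hence \(P\le(k+O(\theta))\Opt_a\). Choose \(\theta\) to be a sufficiently small multiple of \(\varepsilon\), depending on \(k\). The cost bound follows from \(\Opt_a\le\Opt(\rho)+D(A_0,a^k)\).

At most \(k^2\) copies are active at a time. Each holds one history and the data of Lemma~\ref{summary}. Every value \(w(X)\), \(\mu_i(x)\) or \(f(i)\) is a minimum-cost flow of value at most \(k\) in the network of a stored history. It is found by at most \(k\) shortest path computations. A request causes \(O(1)\) such evaluations and the construction of \(O(1)\) summaries. So memory and worst-case time are \(\theta^{-O(1/\theta)}\).
\end{proof}

\section{The optimal cost cannot be maintained in bounded memory.}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{lower}]
For the lower bound, suppose the algorithm keeps at most \(m\) points between requests. Put \(s_h=4\cdot100^h\) for \(1\le h\le2m+1\), let \(s^*=s_{2m+1}\), and let \(N=10^4s^*\). We construct two inputs, each with at most \(2N=2^{O(m)}\) requests, which the algorithm cannot distinguish.

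\emph{The first input.} The space is the shortest-path metric of a graph. It has a base path \(0,1,\dots,N\) with unit edges, and both servers start at \(0\). For \(t=2,4,\dots,N\), \emph{stage \(t\)} requests \(t,t-1,t\).

A stage may be followed by a \emph{probe} of some size \(s=s_h\). The probe joins the base points \(t-s\) and \(t-s/100\), called its \emph{feet}, by a new side path of length \(0.99s\). It then requests the midpoint of that path. Adding the side path changes no earlier distance. The \emph{window} of the probe is the open interval between its feet, and its \emph{span} is \([t-s,t]\).

Say that a stored base point blocks itself, and that a stored midpoint blocks its two feet. After a stage \(t\ge s^*\), the \(2m+1\) possible windows are disjoint, so one of them contains no blocked point. We issue the corresponding probe if at most half of its span is covered by earlier spans.

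Let \(S\) be the total size of the probes, and let \(U\) be the length of the union of their spans. The rule gives \(S\le2U\). Every even \(t\ge s^*\) is the right end of an interval of some length \(s_h\) that is at least half covered. Stepping backwards from \(N\) gives \(U\ge(N-s^*)/2\).

Take an optimal solution that moves a server only to serve a request. We may assume that a move uses a side path only if it starts or ends at its midpoint. The two base edges of stage \(t\) are then traversed at least four times, unless a server remains at \(t-1\) until the end. A side path of size \(s\) carries movement at least \(0.99s\), unless a server remains at its midpoint. Hence
\[
\Opt_1\ge2N+0.99S-2s^* .
\]

\emph{The second input.} From any finite family of intervals one can choose intervals with disjoint interiors that cover at least half of the union. Choose such a family \(J\) of spans. For each probe in \(J\), request the base point \(t-0.505s\) instead of the midpoint.

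Here is a solution. After stage \(t\) the servers are normally at \(t-1\) and \(t\), which costs at most \(4\) per stage. For a probe in \(J\), one server waits at \(t-0.505s\) and catches up after the probe, while the other serves the stages alone. This adds at most \(0.505s\). Every other probe is served by a round trip from \(t\), of length \(1.01s\). So
\[
\Opt_2\le2N+1.01S-0.505\,U/2 .
\]
It follows that \(\Opt_1-\Opt_2\ge0.21U-2s^*\) and \(\Opt_2\le2N+1.8U\). With the lower bound on \(U\), this gives \(\Opt_1>1.03\,\Opt_2\).

\emph{The algorithm sees the same distances.} Replacing a midpoint preserves its distance to every base point outside its window. Consider a probe in \(J\), and another point available to the algorithm at the same time as the point of that probe.

If the other point is a base point, it lies outside the window: either it was stored when the probe was issued, or it belongs to a later stage. If it belongs to another probe in \(J\), the two windows are disjoint and the distance is unchanged.

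If it belongs to a probe outside \(J\), it suffices to show that the feet of that probe lie outside the window. For an earlier probe this holds because its feet were blocked. The window of a later probe contains no foot of the probe in \(J\). So it could have a foot in the earlier window only by being contained in that window. Its span would then have been more than half covered, and it would not have been issued.

By induction on the requests, the algorithm behaves identically on the two inputs. One of its two answers is therefore wrong, which proves \(m=\Omega(\log n)\).

\emph{The upper bound.} Divide the requests seen so far into dyadic intervals, as in a binary counter. Keep the initial positions, and at most \(M=k+\lceil2k\varepsilon^{-1}\log_2n\rceil\) requests from each interval. Keep a table of values \(w(Y)\) for configurations of kept points, representing the function \(\min_Y[w(Y)+D(Y,\cdot)]\). Update it in the usual way at each request.

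When two intervals merge, choose \(M\) of their kept points by farthest-first traversal and drop the table entries that use a discarded point. If the covering radius is \(\delta\), this raises the represented function by at most \(2k\delta\). When \(\delta>0\), the merged interval contains \(M+1\) requests at pairwise distance at least \(\delta\). An optimal solution therefore moves at least \((M+1-k)\delta\) during it.

The errors thus total at most \(2k\,\Opt/(M+1-k)\) on each of at most \(\log_2n\) levels. The final minimum lies between \(\Opt\) and \((1+\varepsilon)\Opt\), and \(O(M\log n)\) points are stored.
\end{proof}

\end{document}
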